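\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\BC}{\mathrm{BC}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\Vf}{\mathcal{R}^{\mathrm{fix}}}
\newcommand{\Vh}{\mathcal{R}^{\mathrm{hind}}}
\newcommand{\Vo}{\mathcal{R}^{\mathrm{obl}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Sharp Asymptotics of the Minimax Regret under Bandit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the asymptotic value of the adversarial bandit game with $M$ experts, $T$ rounds and losses in $[0,1]$. Against adaptive adversaries, the minimax expected regret to a fixed expert is $(1+o(1))\sqrt{MT}$, and it never exceeds $\sqrt{MT}$. The minimax expected regret to the best expert in hindsight is $(1+o(1))\sqrt{MT\log(M)/2}$. Hence the logarithm in the classical bounds is necessary, and bandit feedback costs exactly a factor of $\sqrt M$ over full feedback. We then show that oblivious adversaries are strictly weaker at leading order: their value lies between $(1/2-o(1))\sqrt{MT}$ and $(1/\sqrt2+o(1))\sqrt{MT}$. All three asymptotic upper bounds are attained by efficient algorithms.
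\end{abstract}

\section{Introduction}

Online learning studies decisions that are made in sequence, without statistical assumptions on the data \cite{cesabook}. A learner selects one of $M$ experts in each of $T$ rounds and is judged by its regret, which is its excess loss over a competitor. The best possible guarantee is the minimax regret. Under full feedback, it is known to be asymptotic to $\sqrt{T\log(M)/2}$ \cite{cesa1997}.

With limited feedback, minimax optimality has mostly meant optimality of the rate. Gokcesu and Gokcesu \cite{gokcesu} obtain guarantees of this kind for a general observation model and general classes of expert sequences, in the second order form advocated in \cite{cesa2007}. We ask for the minimax regret itself in the central case of their model. This is the multi-armed bandit problem \cite{auer}, where only the loss of the selected expert is seen.

The classical lower bound for this problem is $\sqrt{MT}/20$ \cite{auer}. Audibert and Bubeck \cite{audibert} matched its order for the regret to a fixed expert. The best upper bound known to us is $\sqrt{2MT}$, proved through Thompson sampling in \cite{lattimore} and, up to a lower order term, through mirror descent in \cite{zimmert}. When the adversary adapts to the learner and the competitor is chosen in hindsight, the upper bounds of \cite{auer,audibert,neu} contain a further factor $\sqrt{\log M}$. We know of no earlier proof that this factor is necessary. Adaptive and oblivious adversaries have been separated for switching competitors of unknown complexity \cite{marinov,qian,zhang}, but we know of no separation for a fixed expert.

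In this work, we prove the following as $M\to\infty$.
\begin{center}
\begin{tabular}{llll}
Adversary & Competitor & Minimax regret & Range of $T$\\ \hline
adaptive & fixed & $(1+o(1))\sqrt{MT}$ & $T/M\to\infty$\\
adaptive & in hindsight & $(1+o(1))\sqrt{MT\log(M)/2}$ & $T/(M\log M)\to\infty$\\
oblivious & either & $[\,1/2-o(1),\ 1/\sqrt2+o(1)\,]\cdot\sqrt{MT}$ & $T\ge M^{6/5}$, $\log T=M^{o(1)}$
\end{tabular}
\end{center}
The first line comes from identifying the value function of the game. If $\tau$ rounds remain and $p$ is the posterior law of the competitor, the remaining regret is $\sqrt\tau\sum_m\sqrt{p_m}$ up to lower order terms. This function yields both an optimal learner and an optimal adversary. By the first line, no analysis that remains valid against adaptive adversaries can give the third. We obtain it from a sequential search that samples few experts at a time.

\section{Problem Description}

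Let $T\ge M\ge2$ be known. In round $t$, the adversary fixes $l_t\in[0,1]^M$. The learner draws $i_t\in\{1,\ldots,M\}$, incurs $l_{t,i_t}$ and observes only this loss. An \emph{adaptive} adversary may choose $l_t$ from $i_1,\ldots,i_{t-1}$ and its private randomness. An \emph{oblivious} adversary fixes all losses before the game. The regret to expert $m$ is
\[
R_{T,m}\triangleq\sum_{t=1}^T(l_{t,i_t}-l_{t,m}).
\]
With infima over randomized learners, the three minimax regrets are
\[
\Vf\triangleq\inf\sup_{\text{adaptive}}\max_m\E[R_{T,m}],\qquad
\Vh\triangleq\inf\sup_{\text{adaptive}}\E[\max_mR_{T,m}],\qquad
\Vo\triangleq\inf\sup_{\text{oblivious}}\max_m\E[R_{T,m}].
\]
They satisfy $\Vo\le\Vf\le\Vh$.

\begin{remark}
This is the model of \cite{gokcesu} with the identity observation matrix. The criterion used there, expected regret to a deterministic competitor, corresponds to $\Vf$ and is also called pseudo-regret. For losses in a known interval of length $D$, all three values are multiplied by $D$.
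\end{remark}

\section{The Framework}\label{sec:frame}

Both of our algorithms for adaptive adversaries use the square root potential of \cite{audibert}. They differ in the performance measures $\phi_t\in\mathbb R^M$ and the weights $\beta_0\ge\beta_1\ge\cdots\ge\beta_T>0$. Let $L_t\triangleq\sum_{s\le t}\phi_s$ and
\[
F(L,\beta)\triangleq\max_{p}\Big(\beta\sum_m\sqrt{p_m}-\langle p,L\rangle\Big),
\]
where $p$ ranges over probability vectors. We draw $i_t$ from the maximizer $p_t$ for $F(L_{t-1},\beta_t)$. This maximizer has positive coordinates, and for some scalar $\lambda_t$,
\begin{equation}\label{eq:kkt}
y_{t,m}\triangleq\frac{\beta_t}{2\sqrt{p_{t,m}}}=L_{t-1,m}-\lambda_t .
\end{equation}
Thus $p_t$ is computed by a one-dimensional root search.

\section{Algorithm Design and Regret Bounds}

\subsection{Preliminaries}
\begin{enumerate}
\item $\log$ is the natural logarithm and $x_+\triangleq\max(x,0)$.
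\item $\E_t$ averages over $i_t$, given the past and $l_t$.
\item $\kl(a,b)$ is the relative entropy between Bernoulli laws with means $a$ and $b$.
\item $\BC(P,Q)\triangleq\sum_x\sqrt{P(x)Q(x)}$. It is concave in each argument and satisfies
\begin{equation}\label{eq:bc}
1-\frac12\sum_x\frac{(P(x)-Q(x))^2}{P(x)}\le\BC(P,Q)\le\sqrt{1-\mathrm{TV}(P,Q)^2}.
\end{equation}
\item Let a random index $J$ have law $p$. Let an observation have law $P_m$ given $J=m$, and marginal law $\bar P$. By Bayes' rule, the posterior $p'$ satisfies
\begin{equation}\label{eq:bayes}
\E\sqrt{p'_m}=\sqrt{p_m}\,\BC(P_m,\bar P).
\end{equation}
\end{enumerate}

\subsection{Second Order Regret}

We start with a pathwise bound. Its negative term comes from increasing the learning rate $1/\beta_t$, a device used for other purposes in \cite{agarwal}.

\begin{lemma}\label{lem:ftrl}
If $y_{t,m}+\phi_{t,m}>0$ for all $t,m$, then for every $j$,
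\[
\sum_t(\langle p_t,\phi_t\rangle-\phi_{t,j})\le\beta_0\sqrt M+\sum_{t,m}\Big[\frac{p_{t,m}\phi_{t,m}^2}{y_{t,m}+\phi_{t,m}}-(\beta_{t-1}-\beta_t)\sqrt{p_{t,m}}\Big].
\]
\end{lemma}
\begin{proof}
For $z>0$ we have $\beta\sqrt p-pz\le\beta^2/(4z)$, with equality at $z=\beta/(2\sqrt p)$. By \eqref{eq:kkt},
\[
F(L_t,\beta_t)-F(L_{t-1},\beta_t)\le\sum_m\Big[\frac{\beta_t^2}{4(y_{t,m}+\phi_{t,m})}-\frac{\beta_t^2}{4y_{t,m}}\Big]
=-\langle p_t,\phi_t\rangle+\sum_m\frac{p_{t,m}\phi_{t,m}^2}{y_{t,m}+\phi_{t,m}}.
\]
Using $p_t$ as a candidate in $F(L_{t-1},\beta_{t-1})$ gives
\[
F(L_{t-1},\beta_t)\le F(L_{t-1},\beta_{t-1})-(\beta_{t-1}-\beta_t)\sum_m\sqrt{p_{t,m}}.
\]
Sum over $t$, and use $F(0,\beta_0)=\beta_0\sqrt M$ and $F(L_T,\beta_T)\ge-L_{T,j}$.
\end{proof}

\subsection{Regret to a Fixed Expert}

We choose $\beta_t$ so that the two terms in the bracket cancel. With the centered estimates of \cite{zimmert}, set
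\begin{equation}\label{eq:alg1}
\beta_t=\sqrt{T-t+8M},\qquad
\phi_{t,m}=c_{t,m}-\frac12+\ind\{i_t=m\}\frac{l_{t,m}-c_{t,m}}{p_{t,m}},\qquad
c_{t,m}=\frac12\ind\{\beta_t^2p_{t,m}\ge4\}.
\end{equation}

\begin{lemma}\label{lem:explicit}
With \eqref{eq:alg1}, for every adaptive adversary and every $j$,
\[
\E[R_{T,j}]\le\sqrt{MT}+3M+5M\log(1+T/M).
\]
\end{lemma}
\begin{proof}
Drop the indices and write $\tau=\beta_t^2\ge16$. We have $\E_t\phi=l-1/2$, so the left side of Lemma~\ref{lem:ftrl} has expectation $\E[R_{T,j}]$.

If $\tau p\ge4$, then $\phi\ge-1/(2p)=-y/\sqrt{\tau p}\ge-y/2$ and $\E_t[p\phi^2]\le1/4$. Hence
\[
\E_t\frac{p\phi^2}{y+\phi}\le\frac1{4y}\Big(1+\frac2{\sqrt{\tau p}}\Big)=\frac{\sqrt p}{2\sqrt\tau}+\frac1\tau .
\]
If $\tau p<4$, then $y>\tau/4$, $\phi\ge-1/2\ge-y/8$ and $\E_t[p\phi^2]=l^2-pl+p/4\le1$. The same expectation is then at most $5/\tau$.

Since $\beta_{t-1}-\beta_t\ge\frac12\tau^{-1/2}-\frac18\tau^{-3/2}$, each bracket in Lemma~\ref{lem:ftrl} has expectation at most $5/\tau$. Sum over $t,m$ and use $\beta_0\sqrt M\le\sqrt{MT}+3M$.
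\end{proof}

If efficiency is not required, the lower order terms disappear. We prove this in a second order form, by sharpening the Bayesian argument of \cite{russo,lattimore}.

\begin{lemma}\label{lem:clean}
Suppose that the losses of round $t$ lie in a known interval of length $D_t>0$. Some learner satisfies $\E[R_{T,j}]\le\sqrt{M\sum_tD_t^2}$ for every adaptive adversary and every $j$.
\end{lemma}
\begin{proof}
The learner can round each observed loss to an endpoint of its interval, at random and without bias. We may therefore assume two-valued losses. Then the learner has finitely many pure strategies. So does the opponent, who picks a deterministic adaptive adversary and a competitor $J$. By the minimax theorem, it suffices to bound $\E[R_{T,J}]$ when this pair is drawn from a known prior.

In this proof, let $p_t$ be the posterior of $J$, and draw $i_t$ from $p_t$. Condition on the observations before round $t$, and put
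\[
\Delta_m=\big(\E[l_{t,m}]-\E[l_{t,m}\mid J=m]\big)/D_t .
\]
The expected regret of the round is $D_t\sum_mp_{t,m}\Delta_m$. Fix $m$ with $p=p_{t,m}>0$, and write $v=\sum_{s>t}D_s^2$. By \eqref{eq:bc} and \eqref{eq:bayes},
\[
\E\sqrt{p_{t+1,m}}\le\sqrt p\,\Big(1-p+p\sqrt{1-\Delta_m^2}\Big).
\]
The Cauchy--Schwarz inequality and $D_t^2\ge pD_t^2$ now give
\begin{align*}
pD_t\Delta_m+\sqrt v\,\E\sqrt{p_{t+1,m}}
&\le\sqrt{vp}+p\Big(\sqrt{D_t^2+vp}-\sqrt{vp}\Big)\\
&=\sqrt{vp}+\frac{pD_t^2}{\sqrt{D_t^2+vp}+\sqrt{vp}}\le\sqrt{(v+D_t^2)\,p}.
\end{align*}
Summing over $m$ and telescoping over $t$ yields $\E[R_{T,J}]\le\sqrt{\sum_tD_t^2}\,\sum_m\sqrt{p_{1,m}}$. The last sum is at most $\sqrt M$.
\end{proof}

Next, we construct an adversary that makes this argument tight against every learner. It hides a larger advantage behind less likely experts, and it makes each selection cost as much as the information it reveals.

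\begin{lemma}\label{lem:lower}
We have $\Vf\ge\sqrt{MT}-4M^{1/6}\sqrt T-2M-\frac M2\log(T/M)$.
\end{lemma}
\begin{proof}
The adversary draws $J$ uniformly. In round $t$, let $\tau=T-t+1$, and let $p_t$ be the posterior of $J$ given the earlier selections and observed losses. The adversary can compute $p_t$ without knowing the learner's strategy. Set
\[
\zeta_m=2p_{t,m}+4\sqrt M\,p_{t,m}^{3/2}+\frac1{\tau p_{t,m}},\qquad
d_m=\frac{(1-\zeta_m)_+}{2\sqrt{\tau p_{t,m}}}<\frac12 .
\]
The losses are conditionally independent Bernoulli variables, with mean $\frac12-d_m$ if $m=J$ and mean $\frac12+d_m$ otherwise. All posteriors stay positive. Let $V_t=\sum_m\sqrt{p_{t,m}}\le\sqrt M$.

Condition on the observed history and on $i_t=a$, and write $p,d,\zeta$ for the values at $a$. The expected regret of the round to $J$ is
\begin{equation}\label{eq:round}
d(1-2p)+\sum_mp_{t,m}d_m .
\end{equation}
We claim that
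\begin{equation}\label{eq:price}
\sqrt\tau\,(V_t-\E V_{t+1})\le d(1-2p).
\end{equation}
If $d=0$, both sides vanish. Otherwise, let $P_\pm$ be the Bernoulli laws with means $\frac12\pm d$, and let $\bar P=pP_-+(1-p)P_+$. Concavity gives $\BC(P_-,\bar P)\ge\BC(P_-,P_+)=\sqrt{1-4d^2}$. Together with \eqref{eq:bc}, this yields
\[
1-\BC(P_-,\bar P)\le\frac{2d^2}{1-4d^2},\qquad 1-\BC(P_+,\bar P)\le\frac{8p^2d^2}{1-4d^2}.
\]
By \eqref{eq:bayes} and $2d\sqrt{\tau p}=1-\zeta$,
\[
\sqrt\tau\,(V_t-\E V_{t+1})\le d\,\frac{(1-\zeta)(1+4\sqrt Mp^{3/2})}{1-4d^2}.
\]
The numerator is at most $1-2p-\frac1{\tau p}\le(1-2p)(1-4d^2)$. This proves \eqref{eq:price}.

The sum in \eqref{eq:round} equals $(V_t-e_t)/(2\sqrt\tau)$, where $e_t=\sum_m\sqrt{p_{t,m}}\min(1,\zeta_m)$. Since
\[
\min(1,\zeta_m)\le2p_{t,m}+\big(4\sqrt Mp_{t,m}^{3/2}\big)^{1/3}+\min\big(1,(\tau p_{t,m})^{-1/2}\big),
\]
we have $e_t\le4M^{1/6}+\min(\sqrt M,M/\sqrt\tau)$. Also, $\sqrt\tau+1/(2\sqrt\tau)\ge\sqrt{\tau+1}$. Hence \eqref{eq:round} is at least
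\[
\sqrt{\tau+1}\,V_t-\sqrt\tau\,\E V_{t+1}-\frac{4M^{1/6}+\min(\sqrt M,M/\sqrt\tau)}{2\sqrt\tau}.
\]
After taking expectations, the first two terms telescope to at least $\sqrt{MT}-\sqrt M$. The last term sums to at most $4M^{1/6}\sqrt T+M+\frac M2\log(T/M)$. Finally, some fixed value of $J$ gives at least the average regret.
\end{proof}

\begin{theorem}\label{thm:fix}
For all $T\ge M\ge2$,
\[
\sqrt{MT}-4M^{1/6}\sqrt T-2M-\frac M2\log\frac TM\ \le\ \Vf\ \le\ \sqrt{MT}.
\]
In particular, $\Vf=(1+o(1))\sqrt{MT}$ whenever $M\to\infty$ and $T/M\to\infty$, and the algorithm \eqref{eq:alg1} attains this value asymptotically.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:explicit}, \ref{lem:clean} and~\ref{lem:lower}.
\end{proof}

The theorem extends to the contextual competition classes that motivate \cite{gokcesu}.

\begin{corollary}
Split the rounds into known regions of sizes $T_1,\ldots,T_C$. Let the competition class consist of the expert sequences that are constant on each region. If $M\to\infty$ and $\min_cT_c/M\to\infty$, the minimax expected regret to a fixed sequence of this class, against adaptive adversaries, is $(1+o(1))\sum_c\sqrt{MT_c}$.
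\end{corollary}
\begin{proof}
Use an independent learner in each region for the upper bound, and an independent copy of the adversary of Lemma~\ref{lem:lower} in each region for the lower bound.
\end{proof}

\subsection{Regret to the Best Expert in Hindsight}

We now need estimates that rarely exceed the true losses, as in \cite{auer,neu}. Set $\beta_t=8\sqrt T$ and $\gamma=\sqrt{8\log(M)/(MT)}$. If $p_{t,m}<\gamma/8$, set $\phi_{t,m}=0$. Otherwise, with $\theta=\gamma/p_{t,m}$, set
\begin{equation}\label{eq:alg2}
\phi_{t,m}=c+\ind\{i_t=m\}\frac{l_{t,m}-b}{p_{t,m}},\qquad
b=\frac1\theta\log\frac{e^\theta-1}{\theta},\qquad c=\frac1\theta-\frac1{e^\theta-1}.
\end{equation}

\begin{lemma}\label{lem:hindup}
With these choices, $\E[\max_jR_{T,j}]\le\sqrt{MT\log(M)/2}+9\sqrt{MT}$ for every adaptive adversary.
\end{lemma}
\begin{proof}
Drop the indices and suppose first that $p\ge\gamma/8$. We have $b,c\in[0,1]$ and $e^{\theta b}=1-c+ce^\theta$. Jensen's inequality and Hoeffding's lemma give $0\le b-c\le\theta/8$. By convexity,
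\[
e^{\theta(l-b)}\le e^{-\theta b}\big(1+l(e^\theta-1)\big)=1+\theta(l-c).
\]
Thus $\E_te^{\gamma\phi}\le e^{\gamma c}(1+\gamma(l-c))\le e^{\gamma l}$. Since $\E_t\phi=l-(b-c)$, we obtain
\begin{equation}\label{eq:bias}
\E_te^{\gamma(\phi-l)}\le1,\qquad p\,(l-\E_t\phi)\le\gamma/8 .
\end{equation}
Both inequalities also hold when $p<\gamma/8$.

Whenever $\phi\ne0$, we have $p\ge\gamma/8\ge1/(4T)$, so $|\phi|\le1/p\le y/2$. Moreover, $\E_t[p\phi^2]\le2$. Lemma~\ref{lem:ftrl} gives
\[
\E\max_j\sum_t(\langle p_t,\phi_t\rangle-\phi_{t,j})\le8\sqrt{MT}+\E\sum_{t,m}\frac4{y_{t,m}}\le9\sqrt{MT}.
\]
By \eqref{eq:bias}, we have $\E\max_j\sum_t(\phi_{t,j}-l_{t,j})\le\log(M)/\gamma$ and $\E\sum_t\langle p_t,l_t-\phi_t\rangle\le\gamma MT/8$. Add the three bounds.
\end{proof}

For the lower bound, the adversary favors many experts at once. As in \cite{marinov}, it withdraws an advantage once the learner has selected the expert too often.

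\begin{lemma}\label{lem:hindlow}
If $M\to\infty$ and $T/(M\log M)\to\infty$, then $\Vh\ge(1-o(1))\sqrt{MT\log(M)/2}$.
\end{lemma}
\begin{proof}
Fix $\alpha\in(0,1/4)$. Let $n=\lceil(1+\alpha)T/M\rceil$, and define $\Delta>0$ by $n\,\kl(\frac12,\frac12-\Delta)=(1-\alpha)\log M$. Then $\Delta\to0$ and
\[
\Delta T=(1+o(1))\sqrt{\frac{1-\alpha}{1+\alpha}\cdot\frac{MT\log M}2}.
\]
Mark each expert independently with probability $\alpha$. All losses are conditionally independent Bernoulli variables. A marked expert has mean $\frac12-\Delta$ as long as it has been selected fewer than $n$ times. All other means are $\frac12$. The learner's expected loss is at least $T/2-\alpha Mn\Delta$.

Given its mark, the first $n$ observations of an expert can be drawn in advance as an i.i.d.\ sequence. Let $Z_{m,r}$ be the likelihood ratio of marked against unmarked after $r$ observations of expert $m$. Call $m$ typical if $\min_{r\le n}Z_{m,r}\ge M^{-1+\alpha/2}$.

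For an unmarked expert, $\log Z_{m,r}$ is a random walk with total drift $-(1-\alpha)\log M$ and total variance $O(\log M)$. By Kolmogorov's inequality, it is typical with probability $1-o(1)$. For a marked expert, $1/Z_{m,r}$ is a nonnegative martingale with mean one, and the maximal inequality gives the same conclusion.

At least $M-T/n\ge\alpha M/2$ experts are selected fewer than $n$ times. By Markov's inequality, with probability $1-o(1)$ at least $\alpha M/4$ of them have final likelihood ratio at least $M^{-1+\alpha/2}$. Given the learner's transcript, the marks are independent, because the likelihood factors over experts. Each of these experts is then marked with probability at least $\frac\alpha2M^{-1+\alpha/2}$. Hence, with probability $1-o(1)$, one of them is marked, and its mean is $\frac12-\Delta$ in every round.

By the Azuma--Hoeffding bound, the largest excess of an expert's total loss over the sum of its means has expectation at most $\sqrt{T\log(M)/2}=o(\Delta T)$. Therefore
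\[
\E[\max_mR_{T,m}]\ge\big(1-\alpha(1+\alpha)-o(1)\big)\Delta T .
\]
Let $\alpha\to0$.
\end{proof}

\begin{theorem}\label{thm:hind}
If $M\to\infty$ and $T/(M\log M)\to\infty$, then $\Vh=(1+o(1))\sqrt{MT\log(M)/2}$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:hindup} and~\ref{lem:hindlow}.
\end{proof}

\section{Algorithm Design for Oblivious Adversaries}

The adversary of Lemma~\ref{lem:lower} follows the learner's posterior, which an oblivious adversary cannot do. We now show that this changes the value of the game.

Each expert receives a counter that estimates its advantage over the current strategy. The counter starts at an exponentially distributed distance below zero, like the perturbation of \cite{kalai}. Whenever it is nonpositive, it is redrawn, so such an expert needs almost no observations. Experts with positive counters are sampled intensively, as in sequential search \cite{lai}. Random trials also exploit obliviousness in \cite{qian,zhang}.

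\subsection{Preliminaries}

Until Lemma~\ref{lem:obllow}, the losses are fixed in advance, $M\to\infty$, $T\ge M^{6/5}$ and $\log T=M^{o(1)}$. All error terms are uniform over loss sequences and experts. With $H\triangleq\sqrt{MT}$, our parameters are
\begin{gather*}
\rho=\sqrt8/H,\qquad\epsilon=M^{-1/20},\qquad q=M^{-3/4},\qquad h=HM^{-1/10},\qquad\delta=HM^{-1/2},\\
G=HM^{1/30},\qquad n=\lceil G/\delta\rceil=\lceil M^{8/15}\rceil,\qquad k=\lceil G/(qh)\rceil=\lceil M^{53/60}\rceil .
\end{gather*}
Only $\rho$ affects the leading term.

We use an auxiliary learner that combines implicit exploration \cite{neu} with fixed share \cite{herbster}. It has $K$ options, where $1/\epsilon\le K\le M$. Their mean losses $\mu_t\in[0,1]^K$ may depend on the past. In each round, with probability $\epsilon$, it draws an option $i$ from its distribution $w_t$ and observes a variable $X_t\in[0,1]$ with mean $\mu_{t,i}$. Let $u=\sqrt{KT/\epsilon}$ and $U_K=8u\log T$. Starting from the uniform distribution, it sets
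\[
\hat\mu_{t,i}=\frac{X_t\ind\{i\text{ is observed}\}}{\epsilon w_{t,i}+1/u},\qquad
w_{t+1,i}=\Big(1-\frac1T\Big)\frac{w_{t,i}e^{-\hat\mu_{t,i}/U_K}}{\sum_{i'}w_{t,i'}e^{-\hat\mu_{t,i'}/U_K}}+\frac1{KT}.
\]

\begin{lemma}\label{lem:ix}
For large $M$, with probability at least $1-1/T$, for all $i$ and $1\le s\le t\le T+1$,
\[
\sum_{r=s}^{t-1}(\langle w_r,\mu_r\rangle-\mu_{r,i})\le U_K\Big(3+\log\frac{w_{t,i}}{w_{s,i}}\Big)\le U_K\big(3+\log(KT)\big).
\]
\end{lemma}
\begin{proof}
All sums over $r$ run from $s$ to $t-1$. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives
\[
\sum_r(\langle w_r,\hat\mu_r\rangle-\hat\mu_{r,i})\le U_K\Big(2+\log\frac{w_{t,i}}{w_{s,i}}\Big)+\frac1{2U_K}\sum_{r,i'}w_{r,i'}\hat\mu_{r,i'}^2 .
\]
Put $x=X_r\ind\{i\text{ is observed}\}/(u\epsilon w_{r,i})$. Then $\hat\mu_{r,i}/u\le x/(1+x)\le\log(1+x)$, so $e^{(\hat\mu_{r,i}-\mu_{r,i})/u}$ has conditional mean at most one. Except with probability $T^{-2}$, we therefore have $\sum_r(\hat\mu_{r,i}-\mu_{r,i})\le5u\log T$ for all options and intervals.

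On this event, $\sum_r\hat\mu_{r,i}\le2T$. Since $w_{r,i}\hat\mu_{r,i}\le1/\epsilon$, the quadratic term is at most $KT/(\epsilon U_K)\le u$.

Finally, $\langle w_r,\hat\mu_r\rangle$ lies in $[0,1/\epsilon]$ and has conditional mean at least $\langle w_r,\mu_r\rangle-u/T$. By the Azuma--Hoeffding bound, except with probability $T^{-2}$, all intervals satisfy
\[
\sum_r\langle w_r,\mu_r-\hat\mu_r\rangle\le u+\epsilon^{-1}\sqrt{2T\log T}\le u+u\log T .
\]
These errors sum to at most $U_K$. The second inequality follows from $w_{s,i}\ge1/(KT)$.
\end{proof}

We will use $U_M=HM^{1/40+o(1)}$ and $U_k=HM^{-1/30+o(1)}$.

\subsection{The Search Algorithm}

We run two auxiliary learners.
\begin{itemize}
\item The \emph{guide} has the $M$ experts as its options. We write $p_t$ for its distribution. Expert $m$ is \emph{eligible} in round $t$ if $p_{t,m}\ge e^{-4}/M$.
\item The \emph{incumbent} has options $0,\ldots,k-1$. Option $0$ draws an expert from $p_t$. Option $i\ge1$ does the same until $i$ experts have been promoted, and afterwards selects the $i$th promoted expert. We write $b_t$ for the incumbent's mean loss in round $t$.
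\end{itemize}

Each expert is \emph{dormant}, \emph{active} or \emph{promoted}. Initially all are dormant. To \emph{shift} an unpromoted expert by $\xi$, we add $\xi$ to its counter. If it is dormant, we first draw the counter afresh from the density $\rho e^{\rho z}$ on $(-\infty,0]$. The expert becomes dormant, active or promoted according as the result lies in $(-\infty,0]$, $(0,h)$ or $[h,\infty)$. Promoted counters never change. Simultaneous promotions are ordered by index.

The \emph{load} $x$ is $q$ times the number of active experts. Let
\[
\pi(x)=\min\big\{1,\,T^{(x-1+5\epsilon)/\epsilon}\big\},\qquad \xi_{t,m}=\frac{1/2-l_{t,m}}q .
\]
Each round has two steps.

\emph{Price step.} Flip a coin with bias $\pi(x)$. On heads, shift all unpromoted experts by $-\delta$ and repeat this step with the new load. We call such a shift a \emph{tick}. On tails, proceed. At that point $x<1-5\epsilon$.

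\emph{Selection step.} Exactly one of the following occurs.
\begin{enumerate}
\item[(a)] With probability $\epsilon$, follow the guide and give it the observation.
\item[(b)] With probability $\epsilon$, follow the incumbent and give it the observation. Then shift all unpromoted experts by $(l_{t,i_t}-1/2)/\epsilon$.
\item[(c)] With probability $\epsilon$, select $m$ from $p_t$. If $m$ is dormant and eligible, then with probability
\[
\frac{q\,\big(1-e^{-\rho(\xi_{t,m})_+}\big)}{\epsilon\,p_{t,m}}
\]
shift it by $\xi_{t,m}$, conditioned on a positive result.
\item[(d)] For each active $m$, with probability $q$, select $m$ and shift it by $\xi_{t,m}$.
\item[(e)] Otherwise, follow the incumbent and discard the observation.
\end{enumerate}
The probability in (c) is $O(\rho M/\epsilon)=o(1)$, so the rule is well defined. Together, (c) and (d) have the effect in law of shifting each eligible unpromoted expert $m$ by $\xi_{t,m}$ with probability $q$, whatever its state.

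The search \emph{halts} as soon as there have been $n$ ticks or at least $k$ promotions. After that, we omit the price step, case (d) and all shifts.

\subsection{Analysis of a Single Counter}

The counters interact through the ticks. The randomized price step keeps this interaction weak, as private prices do in \cite{hsu}.

Fix an expert $j$. Let $\P^j$ be the law of the modified algorithm in which $j$ is counted neither in the load nor among the promoted experts. Case (e) still has probability at least $\epsilon$.

\begin{lemma}\label{lem:change}
If $Z\ge0$ is determined by the run up to and including the promotion of $j$ (the whole run if there is none), then $\E Z\le(1+o(1))\E^jZ$.
\end{lemma}
\begin{proof}
Until that promotion, the two algorithms differ only in the coin biases. Ignoring $j$ lowers the load by $0$ or $q$. Thus the likelihood ratio of $\P$ to $\P^j$ gains a factor of at most $1$ at a tail, and at most $T^{q/\epsilon}$ at a head. There are at most $n$ heads, and $(nq/\epsilon)\log T=M^{-1/6+o(1)}$.
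\end{proof}

Under $\P^j$, call a selection step \emph{idle} if it is neither (a) nor (b) and shifts no expert other than $j$. Its conditional probability $f_t\ge\epsilon$ does not depend on the state of $j$. Let $\mathcal E$ record the entire run, except for the counter of $j$ and what happens within idle steps.

Because the losses are fixed in advance, the transitions of $\mathcal E$ do not depend on the omitted information. This is where we use obliviousness. Given $\mathcal E$, the state of $j$ is therefore a Markov chain. Until the halt, it receives deterministic shifts from the ticks and from (b). It is also shifted by $\xi_{t,j}$ with probability $q\iota_t$, where
\[
\iota_t\triangleq\ind\{\text{step }t\text{ is idle}\}/f_t\le1/\epsilon .
\]
This last shift is suppressed if $j$ is dormant and ineligible. Given the past, $\iota_t$ has mean one.

We represent the conditional law of the unpromoted counter by a sub-probability density $g$ on $(-\infty,h)$. The dormant mass is spread over $(-\infty,0]$ in proportion to $e^{\rho z}$.

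\begin{lemma}\label{lem:density}
Under $\P^j$ and given $\mathcal E$, the following hold.
\begin{enumerate}
\item[(i)] At all times, $g(z)\le\rho\min(1,e^{\rho z})$.
\item[(ii)] Suppose that $g(z)\le C\rho e^{\rho z}$ for all $z$ before an unsuppressed shift by a random amount $\xi$, with $\xi=0$ if the shift does not occur. Then the same bound holds afterwards with $C$ replaced by $C\,\E^j[e^{-\rho\xi}\mid\mathcal E]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Extend $g$ by zero on $[h,\infty)$. An unsuppressed shift replaces $g(z)$ by the average of $g(z-\xi)$, deletes the mass on $[h,\infty)$, and redistributes the dormant mass.

Averaging and deletion preserve $g\le\rho$. The dormant mass is at most one, so after redistribution $g(z)\le\rho e^{\rho z}$ for $z\le0$. Suppression only lowers $g$ on $(0,h)$. This proves (i).

For (ii), averaging gives the bound $C'\rho e^{\rho z}$, where $C'$ is the new constant. The dormant mass is then at most $C'$, so redistribution preserves this bound.
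\end{proof}

\subsection{Bounding the Cost of the Search}

Let $n_t$ be the number of ticks up to and including round $t$, and let $N$ be the final number of promoted experts. Let $\mathcal A_t$ be the set of active experts at the selection step of round $t$, taken to be empty after the halt. Define
\[
S\triangleq q\sum_t\sum_{m\in\mathcal A_t}(b_t-l_{t,m}),\qquad \Gamma\triangleq\delta n_T+qhN .
\]
Thus $S$ is the gain of case (d) over the incumbent. If the search halts, then $\Gamma\ge G$.

\begin{lemma}\label{lem:cost}
We have $\E S\ge\E\Gamma-\rho MT/8-o(H)$.
\end{lemma}
\begin{proof}
For a shift from $z$ to $z+\xi$, write
\[
(z+\xi)_+-z_+=\xi\,\ind\{z>0\}+r(z,\xi).
\]
Here $r\ge0$ and $\int r(z,\xi)\,dz=\xi^2/2$. Let $Q_j$ be the sum of the remainders $r$ over all shifts of $j$. By Lemma~\ref{lem:density}(i), accounting for its own shifts, case (b) and the ticks,
\[
\E^jQ_j\le\frac\rho2\Big(\frac T{4q}+\frac T{4\epsilon}+n\delta^2\Big)=(1+o(1))\frac{\rho T}{8q}.
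\]
Lemma~\ref{lem:change} gives $q\sum_j\E Q_j\le\rho MT/8+o(H)$.

Now consider $q$ times the sum of the positive parts of all counters. It starts at zero and ends at no less than $qhN$. The linear terms from selection steps have total expectation $\E S$. The linear term of a tick at load $x$ is $-\delta x$. Hence
\[
\E S\ge qh\,\E N+\delta\,\E\sum_{\text{ticks}}x-q\sum_j\E Q_j .
\]
There are at most $T+n\le2T$ coin flips, and $\pi(x)\le1/T$ for $x\le1-6\eps$. So the expected number of ticks at such loads is at most $2$, and
\[
\delta\,\E\sum_{\text{ticks}}x\ge\delta\,\E n_T-6\epsilon n\delta-2\delta=\delta\,\E n_T-o(H).\qedhere
\]
\end{proof}

\subsection{Bounding the Undetected Advantage}

Let $\sigma$ be the round in which $j$ is promoted, or infinity if there is none. Define
\[
A_t\triangleq\sum_{s\le t}(b_s-l_{s,j})-\delta n_t .
\]
Let $Y$ be the maximum of $0$ and of the values $A_t$ over those rounds $t<\sigma$ whose selection step begins before the halt.

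Let $\mathcal G$ be the event that Lemma~\ref{lem:ix} holds for both auxiliary learners. It has probability at least $1-2/T$ under both $\P$ and $\P^j$. On $\mathcal G$, the incumbent has regret $o(H)$ to each of its options on every interval.

\begin{lemma}\label{lem:adv}
We have $\E Y\le(1+o(1))/\rho$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:change}, it suffices to work under $\P^j$. We consider only rounds whose selection step begins before the halt. Let $c_s$ be the common shift from case (b) in round $s$, or zero if (b) does not occur. Put
\[
\tilde A_t=\sum_{s\le t}\big(c_s+\iota_s(1/2-l_{s,j})\big)-\delta n_t .
\]
The process $\tilde A_t-A_t$, stopped at the halt, is a martingale with increments bounded by $2/\epsilon$. Except with probability $1/T$, its absolute value stays below $2\epsilon^{-1}\sqrt T\log T=o(H)$. Fix a record $\mathcal E$ for which this event and $\mathcal G$ both hold. Then $A_t$, $\tilde A_t$, the halt and the eligibility of $j$ are deterministic.

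Given $t$, let $t_0\le t$ be the last round in which $j$ is ineligible, or $0$ if there is none. If $t_0>0$, Lemma~\ref{lem:ix} shows that the guide's regret to $j$ before round $t_0$ is at most $-U_M$. The incumbent's regret to the guide is $o(H)$. So $A_{t_0}\le1$ in either case.

Lemma~\ref{lem:density}(i) gives $g(z)\le\rho e^{\rho z}$ after round $t_0$, and we apply part (ii) from then on. Since $|\rho\xi_{s,j}|\le1$, the own shift of $j$ in round $s$ contributes the factor
\[
1+q\iota_s\big(e^{-\rho\xi_{s,j}}-1\big)\le\exp\Big(-\rho\iota_s\big(\tfrac12-l_{s,j}\big)+\frac{\rho^2}{4q\epsilon}\Big).
\]
Integrating the resulting density bound over $(-\infty,h)$ yields
\[
\P^j(\sigma>t\mid\mathcal E)\le\exp\Big(\rho h+\frac{\rho^2T}{4q\epsilon}-\rho(\tilde A_t-\tilde A_{t_0})\Big)\le(1+o(1))\,e^{-\rho A_t}.
\]
For $a\ge0$, apply this at the first $t$ with $A_t>a$. We get $\P^j(Y>a\mid\mathcal E)\le(1+o(1))e^{-\rho a}$, which we integrate over $a$. The excluded records contribute $O(1)$, since $Y\le T$.
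\end{proof}

\subsection{Expected Regret Bound}

\begin{lemma}\label{lem:oblup}
The search algorithm satisfies $\E[R_{T,j}]\le(1+o(1))\sqrt{MT/2}$ for every $j$.
\end{lemma}
\begin{proof}
Let $B=\sum_t(b_t-l_{t,j})$ and $B_0=\sum_t(\langle p_t,l_t\rangle-l_{t,j})$. The selection rule gives
\[
\E[R_{T,j}]=\E\big[(1-2\epsilon)B+2\epsilon B_0-S\big].
\]
On $\mathcal G$, both $B_0$ and $B$ are at most $HM^{1/40+o(1)}$. Hence $\epsilon B_0\le o(H)$ and $B\le G$. We claim that $B\le Y+\Gamma+o(H)$ on $\mathcal G$.
\begin{itemize}
\item If the search halts, then $B\le G\le\Gamma$.
\item If it does not halt and $j$ is never promoted, then $B=A_T+\delta n_T\le Y+\Gamma$.
\item Otherwise, the rounds up to $\sigma$ contribute at most $Y+\Gamma+1$. Afterwards, $j$ is an option of the incumbent, so the later rounds contribute at most $o(H)$.
\end{itemize}
Since $Y+\Gamma\ge0$, the same bound holds for $(1-2\epsilon)B$. The complement of $\mathcal G$ contributes $O(1)$. Lemmas~\ref{lem:cost} and~\ref{lem:adv} now give
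\[
\E[R_{T,j}]\le\frac1\rho+\frac{\rho MT}8+o(H)=\frac H{\sqrt2}+o(H).\qedhere
\]
\end{proof}

For the lower bound, we use the data processing method of \cite{garivier} with a gap that grows over time.

\begin{lemma}\label{lem:obllow}
If $M\to\infty$ and $T/M\to\infty$, then $\Vo\ge(1/2-o(1))\sqrt{MT}$.
\end{lemma}
\begin{proof}
Let $\Delta_t=\frac12\sqrt{M/(T-t+2M)}$. Under $P_0$, all losses are independent fair bits. Under $P_j$, expert $j$ instead has mean $\frac12-\Delta_t$ in round $t$. Put
\[
a_t=\frac1M\sum_jP_j(i_t=j),\qquad r_t=\frac{T-t+M}{T+M}.
\]
Since $\sum_jP_0(i_s=j)=1$, convexity, data processing and the chain rule give
\[
\kl(1/M,a_t)\le\frac1M\sum_{s<t}\kl\big(\tfrac12,\tfrac12-\Delta_s\big)\le\sum_{s<t}\frac1{2(T-s+M)}\le\frac12\log\frac1{r_t}.
\]
The left side is at least $(1-1/M)\log\frac1{1-a_t}-o(1)$. Fix $\alpha\in(0,1)$. Uniformly over $t\le(1-\alpha)T$, we obtain $1-a_t\ge(1-o(1))\sqrt{r_t}$. The regret of such a round, averaged over $j$, is therefore
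\[
\Delta_t(1-a_t)\ge(1/2-o(1))\sqrt{M/T}.
\]
The remaining rounds have nonnegative expected regret. Sum over $t$ and let $\alpha\to0$.
\end{proof}

\begin{theorem}\label{thm:obl}
If $M\to\infty$, $T\ge M^{6/5}$ and $\log T=M^{o(1)}$, then
\[
\Big(\frac12-o(1)\Big)\sqrt{MT}\le\Vo\le\Big(\frac1{\sqrt2}+o(1)\Big)\sqrt{MT}.
\]
Consequently, $\sqrt2-o(1)\le\Vf/\Vo\le2+o(1)$.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:oblup} and~\ref{lem:obllow} with Theorem~\ref{thm:fix}.
\end{proof}

\section{Conclusion}

Against adaptive adversaries, the asymptotic value of the bandit game is $\sqrt{MT}$ for a fixed competitor and $\sqrt{MT\log(M)/2}$ for the best competitor in hindsight. Oblivious adversaries are weaker at leading order, even for a fixed competitor. We have not determined their exact constant, only that it lies between $1/2$ and $1/\sqrt2$ in the stated range of horizons. Unlike the algorithm of \cite{gokcesu}, ours use the horizon and the loss range. The exact price of not knowing these remains open.

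\end{document}
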